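# How Much Can Disagreement Save? A Square-Root Law for Internal Regret in the Smart Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

In the smart grid game of Le Cadre and Bedo, $n\ge2$ providers forecast a renewable production $\nu$, order accordingly, and share the energy in proportion to their weighted orders. We ask how little they can order when each of them must be free of internal regret. We assume energy shortage and fair penalties, and we allow forecasts outside the range of the production. The production is any finitely valued sequence with limiting frequencies.

Providers who align their forecasts must forecast $\mathbb E\nu$ on average. Providers who disagree can go lower, given suitable advance information. Their least average weighted forecast lies between $\sigma^2$ and $2\sigma^2$, where $\sigma=\mathbb E\sqrt\nu$, and equals $\sigma^2$ when fluctuations are moderate. For symmetric providers it lies between $\sigma^2$ and $\frac98\sigma^2$, and both constants are sharp for every $n$. For such providers we also find the exact minimum given the mean and the capacity of the production. The same results bound the least equilibrium effort of a common-value Tullock contest over all information structures.

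**Keywords:** Internal Regret; Coalition; Proportional Allocation; Information Design

## 1 Introduction

Le Cadre and Bedo [9] study service providers who book renewable energy before knowing how much will be produced. Each provider turns his forecast into an order, and the producer rations his output by a weighted proportional rule. They call learning *collaborative* when the providers share their information and align their forecasts. They argue in its favor through an upper bound on the total loss, and they simulate it under external and internal regret minimization.

Their grand coalition learns as a single player, so its members may well regret their own orders. Suppose instead that every provider insists on having no internal regret. Which organization of the forecasts is then the cheapest, and how much does it save?

Alignment turns out to be the most expensive organization for symmetric providers. The real problem is to find the limit of what disagreement can achieve. Let $V$ be the least long-run average of the providers' weighted mean forecast. Let $\mu$ and $\sigma$ be the time averages of $\nu$ and $\sqrt\nu$. Alignment gives $\mu$. Under the assumptions of Section 2, we prove the following.

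- For all fair penalties, $\sigma^2\le V\le2\sigma^2$. Moreover $V=\sigma^2$ when the production never falls too far below $\sigma^2$ (Theorem 3).
- For symmetric providers, $V\le\frac98\sigma^2$, and $\frac98$ cannot be lowered for any number of providers (Theorem 4 and Corollary 7).
- For symmetric providers, we give the minimum of $V$ in closed form over all productions with a given mean and capacity (Theorem 5).

The lower bounds hold for every algorithm without internal regret, whatever information it uses. The plays attaining the upper bounds use advance information on the production, distributed unevenly among the providers.

The stage game is a Tullock contest [13] whose prize is the production. With a constant prize, regret minimizers earn their Nash utilities, as shown by Even-Dar, Mansour and Nadav [7]. Ben Mazziane et al. [2] treat other utilities, again with a fixed supply.

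The closest work on uncertain prizes is by Wärneryd [14], [15]. He solves contests in which some players know the prize and the others know nothing, and finds that this asymmetry lowers effort. The equilibrium with one informed player in Theorem 3 is of his type, and $(\mathbb E\sqrt\nu)^2$ already appears in his formulas. Aiche et al. [1] show that effort does not depend on information shared by all players, and compare further two-player structures. These works analyze particular classes of information structures. We optimize over all of them, and the optimum can be much lower than the effort with one informed player (Section 5).

Such an optimization is a linear program over the Bayes correlated equilibria of Bergemann and Morris [4]. It was solved for first-price auctions by Bergemann, Brooks and Morris [3], and for proportional auctions with designed payments by Brooks and Du [5]. To our knowledge it has not been treated for the Tullock contest. We borrow from [5] and from Smolin and Yamashita [11] the method of attaching multipliers to first-order conditions. Our contribution lies in the constructions and in the multipliers which prove them optimal.

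Section 2 sets up the game and Section 3 deals with aligned forecasts. The main results are in Section 4, and Section 5 illustrates them. Two technical proofs are deferred to the Appendix.

### Notations

| Symbol | Meaning |
|---|---|
| $\nu$, $M$, $Q$ | Production, capacity, limiting frequencies of the production |
| $\mu$, $\sigma$ | $\mathbb E\nu$ and $\mathbb E\sqrt\nu$ under $Q$ |
| $L_i$, $c_i$ | Weight of provider $i$, and $1-L_i$ |
| $c$ | $(n-1)/n$ |
| $f_i$, $x_i$ | Forecast, and normalized order $L_if_i$ |
| $X$, $\theta_i$ | Weighted mean forecast $\sum_ix_i$, and share $x_i/X$ |
| $\pi_i$, $m_i$ | Normalized utility and marginal utility |
| $V(Q)$ | Infimum of $\mathbb EX$ over obedient distributions |

## 2 The model

### 2.1 The agents and their utilities

There are $n\ge2$ providers, with penalty coefficients $\gamma_i,\tilde\gamma_i>0$. As in [9], put
$$\delta=\sum_j\frac1{\gamma_j\tilde\gamma_j},\qquad L_i=1-\frac{n-1}{\delta\gamma_i\tilde\gamma_i},\qquad c_i=1-L_i .$$
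Then $\sum_iL_i=1$. Penalties are assumed *fair*, meaning that every $L_i>0$. The providers are *symmetric* if every $L_i=1/n$.

We assume *energy shortage*: no provider receives more than his microgrid needs. The utility in Equation (15) of [9] then splits into one term per producer, plus a term free of production forecasts. We fix one producer, since [9, Section 5.1] also learns each forecast separately.

If provider $i$ forecasts $f_i$, his term is $\gamma_i\pi_i$, where
$$\pi_i=\nu\,\frac{x_i}{X}-c_ix_i,\qquad x_i=L_if_i,\qquad X=\sum_jx_j .$$
Nothing is delivered when $X=0$. We call $x_i$ the *order* of provider $i$. For symmetric providers the normalized total bill is $cX$.

We depart from [9, Section 4] on one point: forecasts are not confined to the range of the production. Orders range over $[0,B]$, with $B>M/(4\min_ic_i)$.

The marginal utilities are
$$m_i=\nu\,\frac{X-x_i}{X^2}-c_i,\qquad\text{so that}\qquad\sum_im_i=(n-1)\Big(\frac\nu X-1\Big).\tag1$$
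Terms with a factor $\nu$ are read as $0$ when $\nu=0$. Since $m_i\le M/(4x_i)-c_i$, an order whose conditional marginal utility vanishes is below $B$. The bound $B$ therefore plays no role in our constructions.

### 2.2 Repeated game setting

In period $t$ the providers choose their orders $x(t)$ simultaneously. Then $\nu(t)$ and $x(t)$ are revealed. The production is an individual sequence in a finite subset of $[0,M]$. Its empirical frequencies converge to a distribution $Q$ with mean $\mu>0$.

Provider $i$ has *no internal regret* if, for every map $\phi:[0,B]\to[0,B]$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Big[\pi_i\big(\phi(x_i(t)),x_{-i}(t),\nu(t)\big)-\pi_i\big(x(t),\nu(t)\big)\Big]\le0 .$$
Our lower bounds only use continuous maps, the class considered by Stoltz and Lugosi [12].

### 2.3 Obedient distributions

A distribution of $(\nu,x)$ is *obedient* if $X>0$ almost surely on $\{\nu>0\}$, each $m_i$ is integrable, and
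$$\mathbb E[m_i\mid x_i]\le0,\qquad\text{with equality on }\{x_i>0\}.\tag2$$
By concavity, these are the Bayes correlated equilibria of the contest. Equivalently, they are its equilibrium outcomes as the information structure varies [4]. Finite mixtures of obedient distributions are obedient.

The next lemma adapts the classical link between internal regret and correlated equilibrium [8], [10].

**Lemma 1.**

*(i) If no provider has internal regret, every weak limit point of the empirical distributions of $(\nu(t),x(t))$ is obedient.*

*(ii) Every finitely supported obedient distribution with marginal $Q$ is the limit of a play against the given production sequence. This play can be generated by strategies which almost surely have no internal regret against any production sequence and any opponents.*

*Proof of Lemma 1.* See the Appendix. □

We let $V(Q)$ be the infimum of $\mathbb EX$ over obedient distributions with marginal $Q$. By (i), $V(Q)$ bounds from below the long-run average of $X(t)$. All our upper bounds come from finitely supported distributions, so by (ii) they are achieved by plays.

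## 3 Collaborative learning

Forecasts are *aligned* if $f_1=\dots=f_n$ almost surely. The exact forecasts $f_i=\nu$ are aligned and obedient.

**Proposition 2.** *Every obedient distribution satisfies $\mathbb E[\nu/X]\le1$ and*
$$\sum_i\frac{\mathbb E\pi_i}{L_i}=\mu+\mathbb E\Big[\nu\sum_i\frac{(\theta_i-L_i)^2}{L_i}\Big].\tag3$$
*If the forecasts are aligned, then $\mathbb EX=\mu$. For symmetric providers, $\mathbb EX\le\mu$ always holds.*

*Proof of Proposition 2.* The first claim follows from (1) and $\mathbb Em_i\le0$.

By (2), $\mathbb E[x_im_i]=0$, that is,
$$c_i\,\mathbb Ex_i=\mathbb E[\nu\theta_i(1-\theta_i)].$$
Hence $\mathbb E\pi_i=\mathbb E[\nu\theta_i^2]$. This gives (3), because the shares sum to $1$ when $\nu>0$.

Under alignment, $\theta_i=L_i$ when $\nu>0$, so $\mathbb Ex_i=L_i\mu$. For symmetric providers, the left side of (3) is $n(\mu-c\,\mathbb EX)$, which yields $\mathbb EX\le\mu$. □

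Alignment thus minimizes the weighted sum of utilities in (3), whatever information the coalition shares.

## 4 Distributed learning game

### 4.1 A square-root law for all fair penalties

**Theorem 3.** *We have $\sigma^2\le V(Q)\le2\sigma^2$. If $\sqrt\nu\ge(1-\max_iL_i)\,\sigma$ on the support of $Q$, then $V(Q)=\sigma^2$.*

*Proof of Theorem 3.* By the Cauchy–Schwarz inequality and Proposition 2,
$$\sigma^2\le\mathbb E[\nu/X]\;\mathbb EX\le\mathbb EX .$$

Under the additional hypothesis, let $L_1$ be the largest weight. Put $x_j=L_j\sigma^2$ for $j\ne1$, and $x_1=\sigma\sqrt\nu-c_1\sigma^2\ge0$. Then $X=\sigma\sqrt\nu$ and $m_i=(X-x_i)/\sigma^2-c_i$. So $m_1=0$ identically, and $\mathbb Em_j=0$ for the constant orders $x_j$. This distribution is obedient and has $\mathbb EX=\sigma^2$.

In general, choose $b>0$ with $\mathbb E\min\{\nu/b,\sqrt{\nu/b}\}=1$. It exists by continuity, and $\sqrt b\le\sigma$. Every provider orders $L_ib$, with one exception: when $\nu>b$, a single provider, drawn according to the probabilities $L_i$, adds $\sqrt{b\nu}-b$. Then $X=\max\{b,\sqrt{b\nu}\}$ and $\mathbb E[\nu/X]=1$.

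A provider who raises his order has $m_i=0$. Also $\mathbb E[x_i\mid\nu]=L_iX$, so $\mathbb Em_i=c_i(\mathbb E[\nu/X]-1)=0$. Hence (2) holds at the order $L_ib$ too. Finally, $\mathbb EX\le b+\sigma\sqrt b\le2\sigma^2$. □

### 4.2 Symmetric providers: the constant 9/8

Equality in the lower bound requires $X$ to be proportional to $\sqrt\nu$. When the production comes close to zero, one informed provider cannot achieve this, because his order would be negative. We alert a random number of providers instead, and do not tell them how many they are.

We will use the following consequence of (1).

> **(★)** Suppose that a finitely supported distribution is invariant under permutations of the providers, and that $\mathbb E[\nu/X]=1$. Then $\mathbb Em_i=0$. So if $\mathbb E[m_i\mid x_i]=0$ at all orders but one, the same is true at the remaining order.

**Theorem 4.** *For symmetric providers, $V(Q)\le\frac98\sigma^2$.*

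*Proof of Theorem 4.* The law of $\sqrt\nu$ is a finite mixture of laws with mean $\sigma$ and at most two atoms. It suffices to treat those. For one atom, use exact forecasts.

For two atoms, scale productions and orders so that $\sigma=1$. Then $\sqrt\nu$ equals $w>1$ with some probability $q$, and equals $l\in[0,1)$ otherwise.

For $\kappa\in[1,n]$, let $J$ be the random integer with values in $\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ and mean $\kappa$. All providers order $l/n$, except that when $\sqrt\nu=w$, a uniformly drawn set of $J$ providers order $l/n+d$ each. The total is then $X_J=l+Jd$.

Define $d=d(\kappa)>0$ by $\mathbb E[w/X_J]=1$. The left side is continuous in $(\kappa,d)$, and it decreases strictly in $d$ from $w/l\in(1,\infty]$ to $0$. So $d(\kappa)$ is well defined and continuous. This choice gives
$$\mathbb E[\nu/X]=(1-q)l+qw=1 .$$

The marginal utility vanishes on average at the raised order exactly when
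$$\Psi(\kappa):=\mathbb E\Big[J\Big(w^2\,\frac{X_J-l/n-d}{X_J^2}-c\Big)\Big]=0 .$$
At $\kappa=1$ and at $\kappa=n$, the integer $J$ is deterministic and $X_J=w$. Hence
$$\Psi(1)=c(l-1)<0,\qquad\Psi(n)=nc(w-1)>0 .$$
Take a zero of $\Psi$. By (★), the resulting distribution is obedient.

It remains to bound its cost, which we do as in Kantorovich's inequality. Since $J\ge1$ takes at most two consecutive values, $X_J\in[z,2z]$ for some $z>0$. Thus $X_J+2z^2/X_J\le3z$, and
$$\mathbb EX_J\le3z-\frac{2z^2}{w}\le\frac98\,w .$$
Therefore $\mathbb EX\le(1-q)l+\frac98qw\le\frac98$. □

### 4.3 The exact value for a given mean and capacity

Put $r_k=1-1/k$. For $0<r<1$, define
$$\Gamma(r)=\begin{cases}\dfrac{2}{1-r+\sqrt{(1-r)^2+8r^2}}&\text{if }r\le\frac12,\\[3mm]1+\dfrac{(r-r_k)(r_{k+1}-r)}{r^2}&\text{if }r_k\le r\le r_{k+1},\ k\ge2 .\end{cases}$$

**Theorem 5.** *Let the providers be symmetric. Put $p=\mu/M$ and $r=cp$. Then*
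$$V(Q)\ge\Gamma(r)\,\frac{\mu^2}{M},$$
*with equality when $Q$ is supported on $\{0,M\}$.*

The proof uses the number $h=r\,\Gamma(r)$. For $r\le\frac12$, it is the solution in $(0,\frac12]$ of
$$\frac1h+1-2h=\frac1r .\tag4$$
For $r_k\le r\le r_{k+1}$ with $k\ge2$, it equals $r_k+r_{k+1}-r_kr_{k+1}/r$. The next lemma supplies the multipliers.

**Lemma 6.** *For each $r\in(0,1)$ there are numbers $C,\lambda>0$ with $C-\lambda/r=h$, and a continuous function $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$ and $\alpha(y)\le y$, such that*
$$H(y):=Y(Y^2-CY+\lambda)+\sum_i\alpha(y_i)(\tau-y_i)\ge0$$
*for all $y_1,\dots,y_n\ge0$. Here $Y=\sum_iy_i$ and $\tau=Y(1-Y)$.*

*Proof of Lemma 6.* See the Appendix. □

*Proof of Theorem 5.* Scale so that $M=1$, and put $y_i=cx_i$ and $Y=cX$. Then
$$\frac{m_i}c=\nu\,\frac{Y-y_i}{Y^2}-1 .$$
We must show that $\mathbb EY\ge ph$, and that this is attainable when $\nu\in\{0,1\}$.

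*Lower bound.* For $\nu\in[0,1]$, Lemma 6 gives
$$Y+\lambda\frac\nu Y+\sum_i\alpha(y_i)\frac{m_i}c-C\nu=(1-\nu)\Big(Y-\sum_i\alpha(y_i)\Big)+\nu\frac{H(y)}{Y^2}\ge0 .$$
Under an obedient distribution, $\mathbb E[\alpha(y_i)m_i]=0$ because $\alpha(0)=0$. Also $\mathbb E[\nu/Y]\le1/c$. Hence $\mathbb EY\ge Cp-\lambda/c=ph$.

*Attainment.* Nobody orders when $\nu=0$. When $\nu=1$, a uniformly drawn set of $J$ providers order, and the others do not.

If $r\le\frac12$, let $J=2$ with probability $2h$, and $J=1$ otherwise. Each active provider orders $y_i=a:=h/(1+2h)$. Given $\nu=1$, the expected sum of $m_i/c$ over the active providers is
$$-(1-2h)+4h\Big(\frac1{4a}-1\Big)=0 .$$
Moreover $\mathbb E[Y\mid\nu=1]=h$, and $\mathbb E[1/Y\mid\nu=1]=(1-h)/a=1/r$ by (4).

If $r>\frac12$, then $r\le r_n$, so $r\in[r_k,r_{k+1}]$ for some $2\le k\le n-1$. Choose $J\in\{k,k+1\}$ at random with $\mathbb E[1/r_J]=1/r$. Each active provider orders $y_i=r_J/J$. Then $Y=r_J$, and active providers have $m_i=0$. Since $Y+r_kr_{k+1}/Y=r_k+r_{k+1}$, we again get $\mathbb E[Y\mid\nu=1]=h$.

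In both cases $\mathbb E[\nu/X]=cp/r=1$. By (★), the zero order satisfies (2) as well. □

**Corollary 7.** *For every $n\ge2$ and symmetric providers, the minimum of $V(Q)/\sigma^2$ over $Q$ is $1$, and its maximum is $\frac98$.*

*Proof of Corollary 7.* Theorems 3 and 4 give the two bounds, and a constant production attains the first. For a production in $\{0,M\}$ we have $\sigma^2=\mu^2/M$, so the ratio is $\Gamma(cp)$. Take $p=\frac{2n}{9(n-1)}$ and note that $\Gamma(\frac29)=\frac98$. □

## 5 Illustrations

### 5.1 The network of Le Cadre and Bedo

The three providers of [9, Section 5.3] have weights $(13,7,17)/37$, and the production lies in $[1,2]$. Since $\frac{20}{37}\sqrt2<1$, Theorem 3 gives $V(Q)=\sigma^2$ for every $Q$. It is optimal to inform the third provider alone. His forecasts may leave $[1,2]$.

### 5.2 An intermittent producer

Take two symmetric providers, and a production equal to $1$ with frequency $4/9$ and to $0$ otherwise.

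| Organization | $\mathbb EX$ |
|---|---|
| Aligned forecasts | $4/9\approx0.444$ |
| One provider always informed, the other never | $64/169\approx0.379$ |
| Optimum of Theorem 5 | $2/9\approx0.222$ |

In the second row, the uninformed provider orders $32/169$, and the informed one orders $72\nu/169$.

In the optimum, nobody is alerted when there is no production. Otherwise a fair coin decides whether both providers are alerted, or a single one chosen at random. An alerted provider forecasts $2/3$, and a provider who is not alerted forecasts $0$. The bill is half that of the aligned coalition, and neither provider has internal regret.

### 5.3 Many providers

Aligned symmetric providers earn $\mu/n$ in total, which vanishes as $n$ grows. For a production in $\{0,M\}$, the optimum earns $\mu(1-r\Gamma(r))$. When the producer is active half of the time, this tends to $\mu/2$.

## 6 Conclusion

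When each provider must be free of internal regret, an aligned coalition pays for the mean production. Disagreement can reduce the weighted mean forecast to the order of $(\mathbb E\sqrt\nu)^2$, and no algorithm can take it below that quantity. For symmetric providers the law is accurate within the sharp factor $\frac98$, and the minimum for a given mean and capacity is explicit.

Two questions remain open. We have no exact formula for $V(Q)$ covering every $Q$. For unequal weights we have proved only the factor $2$, and we do not know whether $\frac98$ still holds.

## Appendix

### Proof of Lemma 1

**(i)** Let $\mathbb E$ denote expectation under a limit point.

First take $\phi(x)=\max\{x,\varepsilon\}$ with $\varepsilon$ small. This change never lowers a provider's share, and it costs him at most $\varepsilon$. When $X<\varepsilon^2$, it gives him a share of at least $1/(1+\varepsilon)$. Sum the regret inequalities over the providers. The set $\{X<\varepsilon^2\}$ is open, so we obtain in the limit
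$$\Big(\frac n{1+\varepsilon}-1\Big)\,\mathbb E\big[\nu\mathbf 1_{X<\varepsilon^2}\big]\le n\varepsilon .$$
Letting $\varepsilon\to0$ shows that $X>0$ almost surely on $\{\nu>0\}$.

Next take $\phi(x)=x+\varepsilon\chi(x)(z-x)$, where $z\in\{0,B\}$, $\varepsilon\le\frac12$, and $\chi:[0,B]\to[0,1]$ is continuous. The gain from $\phi$ is bounded, and it is continuous wherever $X>0$ or $\nu=0$. Its expectation is therefore at most $0$.

By concavity, the gain divided by $\varepsilon$ increases to $\chi(x_i)(z-x_i)m_i$ as $\varepsilon\downarrow0$. Monotone convergence gives
$$\mathbb E[\chi(x_i)(z-x_i)m_i]\le0 .$$
The variable $m_i$ is bounded below, and it is bounded on $\{x_i\ge B/2\}$. So the choice $\chi=1$, $z=B$ shows that it is integrable. Varying $\chi$ now gives
$$(B-x_i)\,\mathbb E[m_i\mid x_i]\le0\le x_i\,\mathbb E[m_i\mid x_i].$$
Since $m_i<0$ at $x_i=B$, that order has probability zero, and (2) follows.

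**(ii)** Along the periods with a given production value, schedule order profiles whose frequencies converge to the prescribed conditional distribution. Values of frequency zero are treated arbitrarily. For any $\phi$, the average gain converges, and by concavity its limit is at most $\mathbb E[(\phi(x_i)-x_i)m_i]\le0$.

Let each provider follow this schedule as long as the production and the other providers do. At the first departure, he switches to the following algorithm.

For $N$ actions and bounded utilities, internal regret minimization [6, Chapter 4] and Azuma's inequality give the following guarantee. With probability $1-\eta$, the regret against all maps of the action set into itself is $O(N\sqrt{T\log(NT/\eta)})$ at all times up to $T$.

For $N=2,3,\dots$, run this algorithm for $2^N$ periods on the grid $\{B/N,2B/N,\dots,B\}$, with $\eta=N^{-2}$. Rounding an order up to the grid never lowers its share and costs at most $B/N$. By the Borel–Cantelli lemma, the provider almost surely has no internal regret. □

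### Proof of Lemma 6 for $r\le1/2$

Put
$$\lambda=\frac{h^2}{1+2h^2},\qquad C=\frac{2h+h^2}{1+2h^2},\qquad\beta=1+2C,\qquad a=\frac h{1+2h}.$$
Equation (4) gives $C-\lambda/r=h$. Direct computation gives $C\le1$ and
$$\beta y^2-(C+3\lambda)y+\lambda=\beta(y-a)^2 .\tag5$$
In particular $(C+3\lambda)^2=4\lambda\beta$, so $C^2\le4\lambda+2C\lambda$. Together with $C^2\le C$, this gives
$$2C^2\le C+4\lambda+2C\lambda .\tag6$$

Let $g(y)=(\beta y-3\lambda)_+$, $\alpha(y)=y-g(y)$ and $y_0=3\lambda/\beta$. With $G=\sum_ig(y_i)$, we have
$$H=(1-C)Y^2+\lambda Y-\sum_iy_i^2+\sum_iy_ig(y_i)-G\,Y(1-Y).$$

*Step 1: removing small orders.* Let $y_1$ vary in $[0,y_0]$, with the other coordinates fixed. Then $G$ is constant, and
$$\partial_1H=2(Y-y_1)+2(G-C)Y+\lambda-G,\qquad\partial_1^2H=2(G-C).$$
If $G\le C$, then $H$ is concave in $y_1$.

If $G=C+e$ with $e>0$, some other order exceeds $y_0$, and so $Y\ge Y-y_1\ge(G+3\lambda)/\beta$. Therefore
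$$\begin{aligned}\beta\,\partial_1H&\ge2(1+e)(C+e+3\lambda)+\beta(\lambda-C-e)\\&=(C+7\lambda+2C\lambda-2C^2)+(1+6\lambda)e+2e^2,\end{aligned}$$
which is positive by (6).

In both cases $H$ is minimized at $y_1=0$ or $y_1=y_0$. Treating each coordinate in turn, we may assume that all nonzero orders are at least $y_0$. Let $j$ be their number. If $j=0$, then $H=0$.

*Step 2: equalizing the others.* On $[y_0,\infty)$ we have $\alpha(y)=3\lambda-2Cy$, so $y\mapsto\alpha(y)(\tau-y)$ is convex there. By Jensen's inequality, we may assume that all $j$ orders equal $y=Y/j\ge y_0$. Using (5),
$$\begin{aligned}\frac HY&=j^2y(\beta y-3\lambda)+(3j-2)(\lambda-Cy)\\&=(j-1)(j-2)\,y\,g(y)+(3j-2)\,\beta(y-a)^2\ \ge0 .\end{aligned}$$
□

### Proof of Lemma 6 for $r_k\le r\le r_{k+1}$, $k\ge2$

Write $u=r_k$ and $v=r_{k+1}$. Take $C=u+v$ and $\lambda=uv$, so that $C-\lambda/r=h$. Put
$$\Delta=v-u=\frac1{k(k+1)},\qquad A=\frac\Delta{k+1},\qquad D=\frac\Delta k,\qquad\rho=\frac1k+\frac1{k+1},$$
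$$\xi=v(1-v),\qquad\zeta=u(1-u),\qquad y_0=\frac A\rho,\qquad b=\frac{A+D}{\zeta-\xi}=\frac{2k+1}{k^2-k-1}.$$
Since $k\ge2$, we have
$$\rho<1,\qquad\rho\Delta=A+D,\qquad y_0<\Delta\le\tfrac34\xi,\qquad\xi<\zeta\le\tfrac14 .$$
Also $(k-1)^2\le k^2-k-1$, which gives
$$kbu^2\le2+\frac1k<4 .\tag7$$

Define
$$\alpha(y)=\begin{cases}\rho y&\text{on }[0,y_0],\\A&\text{on }[y_0,\xi],\\A-b(y-\xi)&\text{on }[\xi,\zeta],\\-D&\text{on }[\zeta,\infty).\end{cases}$$
Then $\alpha(y)\le\min\{\rho y,A\}$. With $S=\sum_i\alpha(y_i)(\tau-y_i)$, we have $H=Y(Y-u)(Y-v)+S$. We may assume $Y>0$. We will use the identities
$$\zeta-\tau=(Y-u)(Y+u-1),\qquad\tau-\xi=(v-Y)(Y+v-1).$$

**Case 1: $Y=1+e$ with $e\ge0$.** Here $\tau\le0$, and each term of $S$ is at least $-(A+\rho|\tau|)y_i$. Hence
$$\frac HY\ge e^2+\rho e+\Delta-A-\rho e(1+e)=(1-\rho)e^2+\Delta-A\ge0 .$$

**Case 2: $Y\le1-v$ or $1-\xi\le Y<1$.** Here $0<\tau\le\xi$. A term of $S$ can be negative only if $\tau<y_i<\zeta$, and it is then at least $-Ay_i(1-\tau/\zeta)$. Hence
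$$\frac HY\ge(Y-u)\Big[Y-v-\frac A\zeta(Y+u-1)\Big].$$
If $Y\le1-v$, both factors are nonpositive, because $A\le\zeta$ and $0\le1-u-Y\le v-Y$. If $Y\ge1-\xi$, both are nonnegative, because $Y-v\ge(k+1)^{-2}=Au/\zeta$.

**Case 3: $1-v<Y<1-\xi$.** Here $\tau\ge\xi(1-\xi)\ge\Delta$. Call an order *small* if it is at most $y_0$, and *large* otherwise. For a small order,
$$\alpha(y)(\tau-y)\ge\rho y(\Delta-y_0)=Dy .\tag8$$

*Suppose that at most $k$ orders are large.* For a large order, write
$$\alpha(y)(\tau-y)=D(y-\tau)+(\alpha(y)+D)(\tau-y).$$
Since $0\le\alpha(y)+D\le b(\zeta-y)_+$, the last product is at least $-b(\zeta-\tau)^2/4$. Combine this with (8) and with $D(Y-k\tau)=\Delta Y(Y-u)$ to get
$$H\ge(Y-u)^2\Big[Y-\frac{kb}4(Y+u-1)^2\Big].$$
We have $\frac1{2k-1}\le\frac1{k+1}<Y<1$, which implies $|Y+u-1|\le uY$. The bracket is nonnegative by (7).

*Suppose that at least $k+1$ orders are large.* For a large order, write
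$$\alpha(y)(\tau-y)=A(\tau-y)+(A-\alpha(y))(y-\tau).$$
Since $0\le A-\alpha(y)\le b(y-\xi)_+$, the last product can be negative only if $\xi<y<\tau$. It is then at least $-b(\tau-\xi)^2/4$.

Let $N$ be the number of orders with $\xi<y_i<\tau$. Small orders contribute nonnegative terms by (8), and $A((k+1)\tau-Y)=\Delta Y(v-Y)$. Hence
$$H\ge(Y-v)^2\Big[Y-\frac{Nb}4(Y+v-1)^2\Big].$$
If $Y\ge v$, then $\tau\le\xi$ and $N=0$. If $Y<v=(k+1)\xi$, then $N\le k$ and $0<Y+v-1\le uY$. The bracket is again nonnegative by (7). □
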